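# PROBABILISTIC BRANCH AND BOUND WITH LIMITED REPLICATIONS FOR LEVEL SET APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an algorithm that approximates a quantile level set of a noisy function on $[0,1]^d$ while evaluating no point more than $R$ times, for any $R\ge2$. Its error guarantee assumes only that the objective is measurable and is a median of the simulation output. With probability at least $1-\alpha$, at all iterations simultaneously, its interval covers the quantile and the incorrectly pruned and maintained volumes are below $\varepsilon$. Under regularity at the quantile and Hölder smoothness of unknown order $\beta\ge1$, the expected number of evaluations is

$$O\big(\varepsilon^{-2-(d-1)/\beta}+(\varepsilon^{-2}+\varepsilon^{-4}/R)\ln(1/\alpha)\big).$$

For small $\varepsilon$ and large enough class constants, this order is minimax optimal for every $R\ge2$ among algorithms with such a guarantee. With one evaluation per point, a guarantee of this kind is unattainable for small $\varepsilon$, even under normal noise of unknown constant variance.

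## 1 INTRODUCTION

A simulation user often wants the whole set of good designs, with a statement of how much of that set may be wrong. For a black-box simulation, the statement should not depend on structure that cannot be checked. Noise makes this difficult, because variation between points can be confused with variation between runs. Replications separate the two, and this paper determines how many are needed.

Huang and Zabinsky (2013) proposed probabilistic branch and bound with confidence intervals (PBnB with CI) to approximate the best fraction $\delta$ of the solution space. Their main result, Corollaries 9–11, places no structural condition on the objective. The quantile is covered with probability at least $(1-\alpha)^2$, and the incorrectly pruned and maintained volumes are each at most $\varepsilon$ with probability at least $(1-\alpha)^3$. The result requires normal noise with known variance ratios, and enough replications to rank all sample points. It bounds neither the undecided volume nor the total cost. Zabinsky and Huang (2020) developed the method further, and Huang, Maneekul, Morey, Zabinsky, and Pedrielli (2022) added multilevel branching and importance sampling. To our knowledge, the finite-time guarantees under noise in this line of work still rest on correct ranking. Huang and Zabinsky (2025) removed replications from a multiple objective variant, but their analysis of it under noise is asymptotic.

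Other approaches assume structure. Ishibashi, Matsui, Kutsukake, and Hino (2025) give a stopping rule under a Gaussian process model. Castro and Nowak (2008), Minsker (2012), and Locatelli, Carpentier, and Kpotufe (2017) study active learning of smooth problems at a known threshold. The rate in the last paper corresponds to $\varepsilon^{-2-(d-1)/\beta}$ evaluations, up to logarithms, with $\beta$ unknown. These guarantees hold only when the structural assumption does.

The closest statistical work concerns distribution-free regression. Barber (2020) and Medarametla and Candès (2021) show that confidence intervals cannot shrink when no input is repeated. Lee and Barber (2021) use repeated inputs to estimate the squared error of a fitted function, and Johnson, Tarlow, Duvenaud, and Maddison (2024) use pairs of responses for a similar purpose. We use the same unbiased estimator as Lee and Barber. Spending more replications near a threshold is familiar from nested simulation (Broadie, Du, and Moallemi 2011).

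Our algorithm, PBnB with *limited replications* (LR), uses branch and bound to propose a classification and then audits the whole proposal at once. It improves the main result of Huang and Zabinsky (2013) in three ways.

1. All three guarantees hold jointly with probability $1-\alpha$, under any noise with median zero, and with as few as two evaluations per point.
2. The algorithm stops only when the undecided volume is also certified to be at most $\varepsilon$. Its expected cost is finite whenever the objective values have no atoms and the medians are unique.
3. On regular smooth classes, its cost has the optimal order in $\varepsilon$, $\alpha$, and $R$ jointly, with no extra logarithm and no knowledge of the smoothness.

The exponent $2+(d-1)/\beta$ is known from active learning. What is new is attaining it with a guarantee that does not rely on smoothness, and determining the exact order $\varepsilon^{-4}R^{-1}\ln(1/\alpha)$ of the cost of limiting replications.

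Section 2 states the algorithm and Section 3 proves the upper and lower bounds. Section 4 applies them to test problems, and Section 5 concludes.

## 2 Probabilistic Branch and Bound with Limited Replications

Let $S=[0,1]^d$, let $v$ denote volume, and consider

$$(\mathcal P)\qquad \min_{x\in S}f(x),$$

where $f$ is Borel measurable. An evaluation at $x$ returns an independent copy of a random variable $Y_x$, whose law depends measurably on $x$. For $0<\delta<1$, define

$$F(t)=v\{f\le t\},\qquad y=\min\{t:F(t)\ge\delta\},\qquad L=\{f\le y\}.$$

We assume throughout:

**(B1)** For every $x$, $P(Y_x\le f(x))\ge1/2$ and $P(Y_x\ge f(x))\ge1/2$.

This includes deterministic problems and all symmetric noise. In particular, it includes $f(x)=E[Y_x]$ under normal noise with arbitrary unknown variances.

For a threshold $t$, the *sign* of an output is $B=1$ if $Y_x>t$ and $B=-1$ otherwise. Its mean $m_t(x)=1-2P(Y_x\le t)$ is nonincreasing in $t$. By (B1),

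$$m_t\le0\text{ on }\{f\le t\},\qquad m_t\ge0\text{ on }\{f>t\}.\tag{1}$$

The user chooses $0<\alpha\le1/8$, $0<\varepsilon\le\min\{\delta,1-\delta\}$, and $R\in\{2,3,\dots,\infty\}$. Put

$$\eta=\varepsilon/8,\qquad T=(\varepsilon^{-2}+\varepsilon^{-4}/R)\ln(1/\alpha).$$

A *proposal* $(t,\mu,a)$ consists of a threshold $t$, a number $a>0$, and a measurable estimate $\mu$ of $m_t$ with $a\le|\mu|\le1$. It offers $D=\{\mu<0\}$ as an approximation of $\{f\le t\}$. For real $z$, write $[z]_a=\operatorname{sign}(z)\min\{1,\max\{a,|z|\}\}$, with $\operatorname{sign}(0)=1$. The algorithm uses an audit and proposal rules $0,1,2,\dots$, which are specified after the main steps. Every call uses fresh samples.

### Probabilistic Branch and Bound with Limited Replications (PBnB with LR)

**Step 0.** Initialize: Set $y_-=-\infty$, $y_+=\infty$, $D_-=\emptyset$, $D_+=S$, and $k=1$.

**Step 1.** Propose: For each $i=0,\dots,k-1$ and each target $\gamma\in\{\delta-2\eta,\delta+2\eta\}$, run rule $i$ with budget $n=2^{k-i}T$. Abandon a run if it would use more than $n$ evaluations.

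**Step 2.** Audit: Audit each proposal at level $\alpha_k=\alpha4^{-k}$, provided that the expected cost of the audit is at most that proposal's budget $n$. Discard the other proposals.

**Step 3.** Build the Interval: Take the accepted proposals in turn. If $v(D_-)<v(D)<\delta-\eta$, set $(y_-,D_-)=(t,D)$. If $\delta+\eta\le v(D)<v(D_+)$, set $(y_+,D_+)=(t,D)$.

**Step 4.** Update: Define the maintained, pruned, and undecided regions by

$$\Sigma^M=D_-,\qquad\Sigma^P=S\setminus(D_-\cup D_+),\qquad\Sigma^U=D_+\setminus D_-.$$

**Step 5.** Stopping Condition: Stop if $v(D_+)-v(D_-)\le6\eta$. Otherwise increase $k$ by one and go to Step 1.

**The audit.** Given a proposal, set $K=2080$ and

$$V=\int(a/|\mu|)^{4/3}dv,\qquad\lambda_0=K\Big(\frac1\eta+\frac V{\eta^2}\Big),\qquad r_*(x)=a^{-2/3}|\mu(x)|^{-4/3},$$

$$r(x)=\min\{R,\lceil2r_*(x)\rceil\},\qquad\lambda(x)=\lambda_0\max\{1,r_*(x)/r(x)\}^2.$$

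Since $r_*\ge1$, we have $2\le r\le R$. One *round* draws a Poisson process of points with intensity $\lambda\,dv$. At each point $x$ it observes $r=r(x)$ signs $B_1,\dots,B_r$. It then computes

$$Z_x=\frac1{r(r-1)}\sum_{i\ne j}(B_i-\mu(x))(B_j-\mu(x)),\qquad\hat Q=\sum_x\frac{Z_x}{\lambda(x)\mu(x)^2}.$$

The round passes if $\hat Q\le\eta/4$. Its expected cost, $\int\lambda r\,dv$, is known in advance. An audit at level $\alpha'$ runs $\lceil8\ln(1/\alpha')\rceil$ independent rounds and accepts if more than half pass.

**Rule 0.** Partition $S$ into $\lfloor n^{1/(2d)}\rfloor^d$ equal cubes. In each cube, evaluate $\lfloor\sqrt n\rfloor$ independent uniform points once each. Let $\hat m_t$ be the average sign in each cube, and let $\hat F(t)=v\{\hat m_t<0\}$. Choose the smallest $t$ with $\hat F(t)\ge\gamma$. Choose the largest $a\in\{\eta,\eta/2,\eta/4,\dots\}$ with $v\{|\hat m_t|<a\}\le\eta/256$, and abandon the run if there is none. Return $(t,[\hat m_t]_a,a)$.

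**The branch and bound fit.** The remaining rules call a subroutine $\mathrm{Fit}(t,J)$, which has an integer parameter $A\ge2$ and a real parameter $b\in[1,A]$. Set $a=2^{-J}$ and $\theta=2A/(4A+1)$. For $0\le j\le J$, put

$$s_j=2^{-j},\qquad e_j=a(s_j/a)^\theta,$$

and let $h_j$ be the largest integer power of $1/2$ not exceeding $e_j^{1/b}$.

At level $0$, all dyadic cubes of side $h_0$ are current. At level $j$, evaluate $\lceil e_j^{-2}\rceil$ independent uniform points $X_i$ in each current cube $\Gamma$, once each. Let $p_\Gamma(x)$ be the average of $B_iH_\Gamma(X_i,x)$. Here $H_\Gamma$ is the kernel of orthogonal projection, under the uniform distribution on $\Gamma$, onto polynomials of degree at most $A$.

If $j=J$ or $\inf_\Gamma|p_\Gamma|\ge s_j$, retire $\Gamma$ and set $\hat m=p_\Gamma$ on it. Otherwise branch $\Gamma$ into cubes of side $h_{j+1}$, which become current at the next level. The output is $\mu=[\hat m]_a$.

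**Rules $1,2,\dots$** Fix an enumeration of the triples $(A,I,q)$, where $A\ge2$ and $q\ge1$ are integers and $I$ is a compact interval with rational endpoints. The rule for a triple sets $J^*=q+\lceil\log_2(1/\varepsilon)\rceil$ and $a^*=2^{-J^*}$. It chooses the smallest $b\in[1,A]$ with

$$2^q(a^*)^{-2-(d-1)/b}\le n,\tag{2}$$

and abandons the run if there is none.

The threshold is located by stochastic approximation (Robbins and Monro 1951). Start with $t=\min I$. For each $J=1,\dots,J^*$, do the following $2A^2$ times: compute $\mu=\mathrm{Fit}(t,J)$ and replace $t$ by the point of $I$ nearest to

$$t-(v\{\mu<0\}-\gamma)/A.$$

Finally, return $(t,\mathrm{Fit}(t,J^*),a^*)$.

All sampled points are distinct almost surely, so no point is evaluated more than $R$ times. Unlike PBnB with CI, the algorithm may revise a classification at a later iteration.

## 3 Performance Analysis

First, Theorem 1 analyzes the audit, and Theorem 2 derives the error guarantee from (B1) alone. Second, Theorem 3 proves termination, and Theorems 4 and 5 bound the cost. Third, Theorems 6–8 give lower bounds for arbitrary algorithms, and Corollary 9 states the optimal order. We write $\tau$ for the total number of evaluations.

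For a proposal, let $\rho=m_t-\mu$, $W=D\triangle\{f\le t\}$, and $Q=\int\rho^2/\mu^2\,dv$. By (1), $|\rho|\ge|\mu|$ on $W$. Hence

$$|v(D)-F(t)|\le v(W)\le Q.\tag{3}$$

**Theorem 1** Assume (B1), and audit a fixed proposal at level $\alpha'$. If $v(W)>\eta$, it is accepted with probability at most $\alpha'$. If $Q\le\eta/64$, it is accepted with probability at least $1-\alpha'$. The expected cost of one round is at most

$$K\Big(\frac V\eta+\frac{V^2}{\eta^2}\Big)\Big(\frac3{a^2}+\frac1{Ra^4}\Big).\tag{4}$$

*Proof.* Write $B_i-\mu=\rho+u_i$, where the $u_i$ are independent, centered, and have variance at most one. Then

$$Z_x=\rho^2+\frac{2\rho}r\sum_iu_i+\frac1{r(r-1)}\sum_{i\ne j}u_iu_j.$$

The two sums are uncorrelated. Thus $E[Z_x]=\rho^2$ and $\operatorname{Var}Z_x\le4\rho^2/r+4/r^2$.

The definitions give $\lambda r\ge\lambda_0r_*$, $\lambda r^2\ge\lambda_0r_*^2$, and $r_*\mu^2=(|\mu|/a)^{2/3}\ge1$. Conditionally on the Poisson points, $\hat Q$ therefore has mean $\tilde Q$ and variance at most $4\tilde Q/\lambda_0+\tilde V$, where

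$$\tilde Q=\sum_x\frac{\rho^2}{\lambda\mu^2},\qquad\tilde V=\sum_x\frac4{r^2\lambda^2\mu^4}.$$

Averaging over the points gives $E[\tilde Q]=Q$ and $E[\tilde V]\le4V/\lambda_0\le4\eta^2/K$.

Suppose $v(W)>\eta$. We have $\tilde Q\ge\sum_x1_W(x)/\lambda(x)$, and this sum has mean $v(W)$ and variance at most $v(W)/\lambda_0$. Chebyshev's inequality gives $P(\tilde Q<\eta/2)\le4/K$. When $\tilde Q\ge\eta/2$, a pass requires $\hat Q\le\tilde Q/2$, which has conditional probability at most

$$\frac{4(4\tilde Q/\lambda_0+\tilde V)}{\tilde Q^2}\le\frac{32}K+\frac{16\tilde V}{\eta^2}.$$

So a round passes with probability at most $100/K<1/4$.

Suppose instead that $Q\le\eta/64$. Then $P(\tilde Q>\eta/8)\le1/8$, and

$$P(\hat Q-\tilde Q>\eta/8)\le\frac{64}{\eta^2}\Big(\frac{4Q}{\lambda_0}+\frac{4\eta^2}K\Big)\le\frac{260}K=\frac18.$$

So a round fails with probability at most $1/4$. In either case, Hoeffding's inequality bounds the error probability of the vote over $N$ rounds by $e^{-N/8}\le\alpha'$.

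For the cost, $\lambda r\le3\lambda_0r_*$ where $r\ge r_*$. Elsewhere $r=R$ and $\lambda r=\lambda_0r_*^2/R$. Since $\int r_*\,dv=V/a^2$ and $r_*\le a^{-2}$, (4) follows. □

**Theorem 2** Assume (B1). With probability at least $1-\alpha$, at every iteration of PBnB with LR,

$$y_-<y\le y_+,\qquad v(\Sigma^P\cap L)\le\varepsilon/8,\qquad v(\Sigma^M\setminus L)\le\varepsilon/8.$$

On the same event, if the algorithm stops, then $v(\Sigma^U)\le\varepsilon$ and $F(y_+)-F(y_-)\le\varepsilon$.

*Proof.* Iteration $k$ has at most $2k$ audits. Apply Theorem 1 conditionally on each proposal. Outside an event of probability at most $\sum_k2k\alpha4^{-k}<\alpha$, every accepted proposal has $v(W)\le\eta$. Then $v(D_\pm\triangle\{f\le y_\pm\})\le\eta$ at all times, including initialization.

Step 3 now ensures $F(y_-)<\delta\le F(y_+)$. Hence $y_-<y\le y_+$ and

$$\{f\le y_-\}\subset L\subset\{f\le y_+\}.$$

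This gives both volume bounds, and also $v(D_-\setminus D_+)\le2\eta$. At termination, $v(\Sigma^U)$ and $F(y_+)-F(y_-)$ are therefore each at most $v(D_+)-v(D_-)+2\eta\le\varepsilon$. □

An error guarantee is useful only if the algorithm stops. For this we exclude ties, but require no continuity of $f$.

**(B2)** $F$ is continuous, and $m_t(x)\ne0$ whenever $t\ne f(x)$.

Call a proposal *good* for target $\gamma$ if $Q\le\eta/64$ and $|v(D)-\gamma|<\eta$. Accepting a good proposal for each target causes termination.

Suppose that, at every iteration $k\ge k_0$ and for each target, some fixed rule has probability at least $15/16$ of returning a good proposal whose audit fits the budget. Since $\alpha_k\le1/32$, each such iteration stops the algorithm with conditional probability at least $3/4$. Iteration $k$ has conditional expected cost at most $8\cdot2^kT$. Consequently,

$$E[\tau]\le8T\sum_{k\ge1}2^k4^{-\max\{k-k_0,0\}}\le24\cdot2^{k_0}T.\tag{5}$$

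**Theorem 3** Under (B1) and (B2), $E[\tau]<\infty$ for every $R\ge2$.

*Proof.* We analyze rule 0 as $n\to\infty$. We first show that

$$\zeta_n:=\sup_t\|\hat m_t-m_t\|_1\to0\text{ in probability},\qquad w(s):=\sup_tv\{|m_t|\le s\}\to0\text{ as }s\downarrow0.$$

Let $\Pi_n$ denote averaging over the cubes. The Dvoretzky–Kiefer–Wolfowitz inequality says that an empirical distribution function of $N$ independent, identically distributed observations has uniform error above $z$ with probability at most $2e^{-2Nz^2}$ (Massart 1990). Applied in each cube, it gives $E[\sup_t\|\hat m_t-\Pi_nm_t\|_1]=O(n^{-1/4})$.

By monotonicity, $\|m_t-m_{t'}\|_1=|\int m_t\,dv-\int m_{t'}\,dv|$, so the family $\{m_t\}$ is totally bounded in $L^1$. The contractions $\Pi_n$ converge strongly to the identity, and hence uniformly on this family. This proves the first claim.

For the second, choose $t_1<\dots<t_{N-1}$ with $F(t_i)=i/N$, and set $t_0=-\infty$ and $t_N=\infty$. Let $t_i\le t\le t_{i+1}$. If $f(x)<t_i$, then $m_t(x)\le m_{t_i}(x)<0$. If $f(x)>t_{i+1}$, then $m_t(x)\ge m_{t_{i+1}}(x)>0$. Thus

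$$w(s)\le\frac1N+\sum_{i=1}^{N-1}v\{0<|m_{t_i}|\le s\}.$$

Let $s\downarrow0$ and then $N\to\infty$.

By (1) and Markov's inequality, for all $t$ and all $s>0$,

$$|\hat F(t)-F(t)|\le w(s)+\zeta_n/s,\qquad v\{|\hat m_t|<s\}\le v\{|m_t|\le2s\}+\zeta_n/s.\tag{6}$$

So $\hat F$ converges uniformly in probability to the continuous function $F$. At the selected threshold, both $v(D)=\hat F(t)$ and $F(t)$ converge in probability to $\gamma$.

Choose $a_0\in\{\eta,\eta/2,\dots\}$ with $w(2a_0)\le\eta/512$. By (6), with probability tending to one the rule returns a proposal with $a\ge a_0$. On that event,

$$Q\le\frac2{a^2}\|\hat m_t-m_t\|_2^2+2v\{|\hat m_t|<a\}\le\frac{4\zeta_n}{a_0^2}+\frac\eta{128}.$$

The proposal is therefore good with probability tending to one. When $a\ge a_0$, the bound $V\le1$ and (4) show that its audit at iteration $k$ has expected cost $O(k)$, while the budget is $2^kT$. Hence (5) applies. □

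To obtain rates we add two assumptions. They involve an integer $A\ge2$, a compact interval $I$ with rational endpoints, and $\beta\in[1,A]$. None of these is an input to the algorithm.

**(B3)** The interval $I$ contains $[y-1/A,y+1/A]$. For $t<t'$ in $I$,

$$(t'-t)/A\le F(t')-F(t)\le A(t'-t).$$

Also, $v\{|m_t|\le s\}\le As$ for all $t\in I$ and $s>0$.

**(B4)** For $t\in I$, the partial derivatives of $m_t$ up to order $\lceil\beta\rceil-1$ are bounded by $A$. Those of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $A$.

For $t\in I$, $s>0$, and $p>1$, (B3) gives

$$\int\Big(\frac s{\max\{|m_t|,s\}}\Big)^pdv\le\int_0^1Asu^{-1/p}\,du=\frac{Aps}{p-1}.\tag{7}$$

**Theorem 4** Assume (B3) and (B4), and let $t\in I$ and $1\le b\le\beta$. With $a=2^{-J}$, the output of $\mathrm{Fit}(t,J)$ satisfies $E[Q]\le Ca$, and its expected cost is at most $Ca^{-2-(d-1)/b}$. Here $C$ depends only on $d$ and $A$.

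*Proof.* For the analysis, draw samples in advance for every cube at every level. Let $\chi_j(x)$ be the supremum of $|p_\Gamma-m_t|$ over the level-$j$ cube $\Gamma$ containing $x$.

By scaling, the orthonormal polynomials on $\Gamma$ are bounded by $C$. Taylor's theorem then bounds the bias of $p_\Gamma$ by $Ch_j^\beta\le Ce_j$. Each of its boundedly many coefficients is an average of $\lceil e_j^{-2}\rceil$ bounded independent variables. Hoeffding's inequality gives

$$E[\chi_j(x)^{12}]\le Ce_j^{12}.\tag{8}$$

Put $\Delta=\max\{|m_t(x)|,a\}$. If $x$ is retired at a level with $s_j>2\Delta$, then $j<J$ and $|p_\Gamma(x)|\ge s_j$, so $\chi_j(x)\ge s_j/2$. Therefore

$$E|\hat m(x)-m_t(x)|^6\le\sum_{j:\,s_j\le2\Delta}E[\chi_j^6]+\sum_{j=0}^J(2/s_j)^6E[\chi_j^{12}]\le Ca^6(\Delta/a)^{6\theta}+Ca^6\sum_{j=0}^J(s_j/a)^{12\theta-6}.$$

The last sum is bounded because $\theta<1/2$. Since $|\rho|\le|\hat m-m_t|+a$, we obtain $E[\rho^6]\le Ca^6(\Delta/a)^{6\theta}$.

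If $|\rho|\le\Delta/2$, then $|\mu|\ge\Delta/2$. In all cases $|\mu|\ge a$. Hence

$$E\Big[\frac{\rho^2}{\mu^2}\Big]\le\frac{4E[\rho^2]}{\Delta^2}+\frac{16E[\rho^6]}{a^2\Delta^4}\le C(a/\Delta)^{2-2\theta}+C(a/\Delta)^{4-6\theta}.$$

Both exponents exceed one, so (7) yields $E[Q]\le Ca$.

For the cost, note that $m_t$ is Lipschitz. A point $x$ can be current at level $j+1$ only if $|m_t(x)|\le s_j+Ch_j+\chi_j(x)$. By (8) and $e_j\le s_j$, this has probability at most $\min\{1,C(s_j+h_j)^2/m_t(x)^2\}$.

We have $s_j=2s_{j+1}$, $h_j\le4h_{j+1}$, and $s_0=1$. By (7), the expected current volume at each level $j$ is thus at most $C(s_j+h_j)$. The expected cost is at most

$$C\sum_j(s_j+h_j)h_j^{-d}e_j^{-2}\le Ca^{-1-d/b}\sum_j(s_j/a)^{1-\theta(2+d/b)}+C\sum_je_j^{-2-(d-1)/b}.$$

Because $\theta(2+d/b)\ge(4A+2)/(4A+1)>1$, both sums are geometric and are dominated by the term $j=J$. Finally, $1+d/b\le2+(d-1)/b$. □

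**Theorem 5** Assume (B1) and (B3), and let $\varepsilon<A^{-2}$. There is a constant $C$, depending only on $d$, $A$, and $I$, with the following properties.

(a) Under (B2), $E[\tau]\le CT+N_0$. The finite number $N_0$ depends on the problem, $\delta$, and $\varepsilon$, but not on $\alpha$ or $R$.

(b) Under (B4), $E[\tau]\le C\big(T+\varepsilon^{-2-(d-1)/\beta}\big)$.

*Proof.* Consider any proposal with $t\in I$. Where $|\rho|\le|\mu|$, we have $\max\{|m_t|,a\}\le2|\mu|$. Elsewhere, $(a/|\mu|)^{4/3}\le1\le\rho^2/\mu^2$. By (7),

$$V\le Q+11Aa.$$

Suppose the proposal is good and $a/\varepsilon$ lies between two positive constants. Then (4) bounds the expected cost of its audit at iteration $k$ by $CkT$. For a fixed rule $i$, this fits the budget $2^{k-i}T$ for all $k$ beyond a constant.

(a) In the proof of Theorem 3, $F(t)\to\gamma$ in probability, and $|\gamma-\delta|<A^{-2}$. So $t\in I$ with probability tending to one. The second inequality in (6), together with (B3), then gives $\eta/(2048A)\le a\le\eta$ with probability tending to one.

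Rule 0 does not involve $\alpha$ or $R$. Hence there is an $n_0$, independent of both, such that any budget $n\ge n_0$ gives a good proposal with these properties with probability at least $15/16$. Now (5) applies with $2^{k_0}T\le CT+2n_0$.

(b) Consider the rule $(A,I,q)$ with budget $n\ge2^q(a^*)^{-2-(d-1)/\beta}$. It chooses $b\le\beta$. For the moment, let it run without the budget limit.

By (B3), there is a $y_\gamma\in I$ with $F(y_\gamma)=\gamma$. By (3) and (B3), each threshold update satisfies

$$|t_{\rm new}-y_\gamma|\le(1-A^{-2})|t-y_\gamma|+Q/A,$$

where $Q$ belongs to the fit used in that update. Let $z_J$ be the expected distance from $y_\gamma$ after stage $J$. Since $(1-A^{-2})^{2A^2}\le1/4$, Theorem 4 gives

$$z_J\le z_{J-1}/4+C2^{-J}.$$

The length of $I$ is at most $A$ by (B3), so $z_0\le A$ and $z_{J^*}\le Ca^*$. Theorem 4 and (3) now show that the returned proposal satisfies

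$$E[Q]+E|v(D)-\gamma|\le Ca^*\le C2^{-q}\varepsilon.$$

The costs of the stages sum geometrically, so by (2) the expected cost of the run is at most $C2^{-q}n$. These constants do not depend on $q$. By Markov's inequality, we can fix $q=q(d,A)$ so that, with probability at least $15/16$, the run stays within budget and returns a good proposal.

This rule has a fixed index, and $2^{-q-1}\le a^*/\varepsilon\le2^{-q}$. Thus (5) applies with $2^{k_0}T\le C(T+\varepsilon^{-2-(d-1)/\beta})$. □

We turn to lower bounds. Consider any sequential, possibly randomized, algorithm that returns a set $M$ if it stops. Call it *reliable* on a family of problems if, for every problem in the family,

$$P\big(\tau<\infty,\ v(M\triangle L)>3\varepsilon\big)\le\alpha.$$

Any algorithm that, with probability at least $1-\alpha$, bounds the incorrectly pruned, incorrectly maintained, and undecided volumes by $\varepsilon$ at termination is reliable, with $M=\Sigma^M$. In particular, PBnB with LR is reliable on all problems satisfying (B1).

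The next bound holds at each individual objective, so it applies even to an algorithm tailored to that objective. Its proof uses random signs on a fine grid, a standard construction in nonparametric testing (Ingster and Suslina 2003; see also Lee and Barber 2021).

**Theorem 6** Fix $\sigma>0$. Suppose an algorithm evaluates each point at most $R$ times and is reliable for all measurable objectives with additive $N(0,\sigma^2)$ noise. Let $f$ and $s>0$ satisfy

$$\min\{F(y+s)-F(y),\ F(y)-F(y-s)\}>12\varepsilon.$$

Then, on $f$,

$$E[\tau]\ge\max\Big\{\frac{\sigma^2}{s^2},\frac{\sigma^4}{Rs^4}\Big\}\ln\frac1\alpha.$$

*Proof.* Rescale so that $\sigma=1$, and assume $E[\tau]<\infty$. Partition $S$ into $N^d$ equal cubes. Let $\omega(x)$ be constant on each cube, with independent uniform values in $\{-1,1\}$. Let $L_\omega$ be the $\delta$-quantile level set of $f_\omega=f+s\omega$.

According to whether the quantile of $f_\omega$ is at least $y$ or below $y$, the set $L_\omega\triangle L$ contains

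$$\{f>y,\ f_\omega\le y\}\qquad\text{or}\qquad\{f\le y,\ f_\omega>y\}.\tag{9}$$

The volume of each set has variance at most $N^{-d}$, and its mean exceeds $6\varepsilon$ and does not depend on $N$. So $v(L_\omega\triangle L)>6\varepsilon$ with probability tending to one as $N\to\infty$.

Fix $n$, and let $G_n=\{\tau\le n,\ v(M\triangle L)\le3\varepsilon\}$. When $v(L_\omega\triangle L)>6\varepsilon$, this event is an error under $f_\omega$. Its probability under $f_\omega$, averaged over $\omega$, therefore has upper limit at most $\alpha$.

Consider the first $\min\{\tau,n\}$ evaluations under $f$. At each evaluated point $x$, let $r_x$ be the number of evaluations and let $U_x$ be the sum of the residuals $Y_x-f(x)$. On each sample path, distinct evaluated points lie in distinct cubes for all large $N$. The likelihood ratio of $f_\omega$ to $f$, averaged over $\omega$, then equals

$$\Lambda=\prod_xe^{-r_xs^2/2}\cosh(sU_x).$$

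Fatou's lemma gives $E[\Lambda1_{G_n}]\le\alpha$ and $E[\Lambda]\le1$. With $p_n=P(G_n)$, Jensen's inequality on $G_n$ and on its complement yields

$$E[-\ln\Lambda]\ge p_n\ln\frac{p_n}\alpha+(1-p_n)\ln(1-p_n)\ge p_n\ln\frac1\alpha-\ln2.\tag{10}$$

We bound the left side in two ways. Since $\cosh\ge1$, it is at most $s^2E[\tau]/2$. Since $\ln\cosh z\ge z^2/2-z^4/12$, we also have

$$-\ln\Lambda\le\frac{s^2}2\sum_x(r_x-U_x^2)+\frac{s^4}{12}\sum_xU_x^4.$$

Each evaluation adds one to a single $r_x$ and adds an independent standard normal variable to the corresponding $U_x$. Thus, however the points are chosen,

$$\sum_x(U_x^2-r_x)\qquad\text{and}\qquad\sum_x(U_x^4-6r_xU_x^2+3r_x^2)$$

are martingales with mean zero. For finite $R$, optional stopping at $\min\{\tau,n\}$ gives

$$E\sum_xU_x^4\le6R\,E\sum_xU_x^2\le6R\,E[\tau].$$

Together, the two bounds give $E[-\ln\Lambda]\le\frac12\min\{s^2,Rs^4\}E[\tau]$.

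Finally, $\lim_np_n\ge1-\alpha$. Since $\alpha\le1/8$, the limit of the right side of (10) is at least $\frac12\ln(1/\alpha)$. □

When the variance is unknown, the second evaluation cannot be dropped. The following is a sequential, level set counterpart of the impossibility result of Barber (2020).

**Theorem 7** Let $f$ satisfy $F(y)<1$, and let $\sigma>0$. Suppose an algorithm evaluates each point at most once and is reliable for all measurable objectives with normal noise of unknown constant variance. If $\varepsilon$ is below a positive constant depending only on $f$, $\delta$, and $\sigma$, then $P(\tau<\infty)\le2\alpha$ on $f$ with $N(0,\sigma^2)$ noise.

*Proof.* Repeat the preceding construction with independent standard normal values of $\omega$. Take $f_\omega=f+\sigma\omega/\sqrt2$, and give this problem noise variance $\sigma^2/2$. The two sets in (9) have positive expected volumes that do not depend on $N$, and both exceed $6\varepsilon$ when $\varepsilon$ is small.

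If the evaluated points lie in distinct cubes, the averaged likelihood ratio is exactly one. Fatou's lemma therefore gives $P(G_n)\le\alpha$ for every $n$. Stopping with $v(M\triangle L)>3\varepsilon$ also has probability at most $\alpha$. □

The remaining term in the cost comes from locating the boundary. It is known in active classification (Castro and Nowak 2008; Locatelli, Carpentier, and Kpotufe 2017). We include the hypercube argument because we need it for a quantile threshold and a random stopping time. Let $\mathcal C$ be the class of problems satisfying (B1), (B3), and (B4).

**Theorem 8** Fix $d$, $\delta$, and $\beta\ge1$. Let $I=[-\kappa,\kappa]$, where $\kappa$ is rational and $0<\kappa\le\min\{\delta,1-\delta\}/2$, and let $A$ be sufficiently large. There is a $c>0$ such that, for all small $\varepsilon$, every algorithm reliable on $\mathcal C$ satisfies

$$\sup_{\mathcal C}E[\tau]\ge c\,\varepsilon^{-2-(d-1)/\beta}.$$

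*Proof.* Assume the supremum is finite, and use $N(0,1)$ noise, so that $m_t=2\Phi(f-t)-1$ with $\Phi$ the standard normal distribution function.

Let $d\ge2$. Choose a smooth $\varphi$ with compact support in $(0,1)^{d-1}$ such that $\int\varphi=0$ and $\int|\varphi|=1$. Put $N=\lfloor\varepsilon^{-1/\beta}\rfloor$. For signs $\omega_j$ indexed by $j\in\{0,\dots,N-1\}^{d-1}$, define

$$f_\omega(x)=x_1-\delta+24\varepsilon\sum_j\omega_j\,\varphi\big(N(x_2,\dots,x_d)-j\big).$$

For small $\varepsilon$, these objectives have $F(t)=\delta+t$ on $I$, so $y=0$. They satisfy $v\{|f_\omega-t|\le s\}\le2s$, and their Hölder norms are bounded because $\varepsilon N^\beta\le1$. They all belong to $\mathcal C$ when $A$ is large.

The volume of $L_\omega\triangle L_{\omega'}$ is $48\varepsilon$ times the fraction of signs on which $\omega$ and $\omega'$ differ. Choose $\hat\omega$ to minimize $v(M\triangle L_{\hat\omega})$. By reliability, the expected fraction of incorrect signs is at most $1/8+\alpha\le1/4$.

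Changing sign $j$ changes the law of the run by Kullback–Leibler divergence at most $C\varepsilon^2E_\omega[\tau_j]$, where $\tau_j$ counts evaluations in the $j$th column of the grid. By Pinsker's inequality, the two error probabilities for that sign sum to at least $1-(C\varepsilon^2E_\omega[\tau_j])^{1/2}$. Averaging over $j$ and $\omega$, and using concavity, gives

$$\frac12\ge1-\Big(C\varepsilon^2N^{-(d-1)}\sup_{\mathcal C}E[\tau]\Big)^{1/2},$$

which is the claim.

For $d=1$, take $f_\pm(x)=(x-\frac12\pm2\varepsilon)^2/\nu-\delta^2/(4\nu)$, with a fixed $\nu>0$ so small that $\nu\kappa<\min\{\delta^2,1-\delta^2\}/8$. For small $\varepsilon$, both have $F(t)=(\delta^2+4\nu t)^{1/2}$ on a fixed neighborhood of $I$, so both lie in $\mathcal C$ when $A$ is large. Their level sets differ in volume by $8\varepsilon$, so a reliable algorithm distinguishes them with each error probability at most $\alpha$. Since $\|f_+-f_-\|_\infty\le C\varepsilon$, Pinsker's inequality gives $\sup_{\mathcal C}E[\tau]\ge c\varepsilon^{-2}$. □

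**Corollary 9** Let $\mathcal C$ be as in Theorem 8. Consider algorithms that are reliable on all problems satisfying (B1) and evaluate each point at most $R$ times. For small $\varepsilon$, uniformly in $0<\alpha\le1/8$ and $2\le R\le\infty$,

$$\inf_{\text{algorithms}}\ \sup_{\mathcal C}E[\tau]\ \asymp\ \varepsilon^{-2-(d-1)/\beta}+\Big(\frac1{\varepsilon^2}+\frac1{R\varepsilon^4}\Big)\ln\frac1\alpha.$$

PBnB with LR attains this order.

*Proof.* Theorems 2 and 5(b) give the upper bound. For the lower bound, combine Theorem 8 with Theorem 6 applied to $f(x)=x_1-\delta$, $\sigma=1$, and $s=13\varepsilon$. This problem lies in $\mathcal C$ for large $A$. □

For fixed $\alpha$, the replication limit therefore costs only a constant factor exactly when $R$ is at least of order $\varepsilon^{-2+(d-1)/\beta}$. In particular, two evaluations per point achieve the same order as unlimited replication if and only if $d\ge2\beta+1$.

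## 4 Test Problems

We now check the assumptions on examples. The comparisons are analytical, and we report no simulation runs.

First, let $f$ be measurable, with additive $N(0,\sigma^2)$ noise. Suppose that $F$ is continuous and has a density bounded above and away from zero near $y$. Since $m_t=2\Phi((f-t)/\sigma)-1$, assumptions (B2) and (B3) hold for a small interval $I$ and a large $A$. Apply Theorem 5(a), and Theorem 6 with $s=13A\varepsilon$. For small $\varepsilon$, the lower and upper limits of $E[\tau]/\ln(1/\alpha)$ as $\alpha\to0$ are both of order $\varepsilon^{-2}+\varepsilon^{-4}/R$, and no algorithm reliable under (B1) does better. The trade-off is thus present even for objectives that are nowhere continuous.

Next, let $Y_x=f(x)+\sigma(x)\xi$, where $f$ and $\sigma>0$ are smooth on a neighborhood of $S$ and $\nabla f\ne0$ on $\{f=y\}$. Let $\xi$ have a smooth, positive, symmetric density with distribution function $\Psi$. Normal, Student, and Cauchy noise all qualify.

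Near $\{f=y\}$, we can use $f$ as a coordinate in finitely many charts, which bounds the density of $F$ above near $y$. The open cube meets both $\{f<y\}$ and $\{f>y\}$, so it contains a point with $f=y$. A chart at that point bounds the density below. Since $m_t=2\Psi((f-t)/\sigma)-1$, assumptions (B3) and (B4) hold for every $\beta\ge1$, with suitable $A$ and $I$.

This covers the two-dimensional Rosenbrock function with $N(0,1)$ noise tested by Huang and Zabinsky (2013), after rescaling its domain, because its only critical point is its minimizer. For any fixed $c<2$ and $2\le R\le\varepsilon^{-c}$, Theorems 5(b) and 6 show that the optimal expected cost on this problem has order $\varepsilon^{-4}R^{-1}\ln(1/\alpha)$.

By comparison, the replication rule in Step 2 of PBnB with CI, as written, has infinite expected cost under normal noise. It requests at least a constant times $(S^*/d^*)^2$ replications, where $S^*$ is the largest sample standard deviation and $d^*$ is the smallest gap between sample means. Given the points, $d^*$ is at most the absolute difference of two fixed sample means. That difference is a nondegenerate normal variable independent of $S^*$, so its inverse square has infinite expectation.

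## 5 Conclusion

Guarantees on the quantile and on the incorrectly pruned and maintained volumes require neither normal noise nor a correct ranking of sample points. Two evaluations per point suffice whenever the objective is a median of the output, and one does not suffice when the noise variance is unknown. On regular smooth classes, Corollary 9 gives the optimal order of the cost for every replication limit.

The results have limits. The constants are large, and a practical implementation would need a tighter audit and a short list of proposal rules. For asymmetric noise, the guarantee concerns the median rather than the mean. The analysis treats continuous domains, and we make no claim of optimal cost for deterministic problems or for quantiles at which (B3) fails.
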